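\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Deterministic Matrix Completion on Ramanujan Graphs at the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine asymptotically how many samples are needed to identify a generic low-rank matrix when the sampling set is the edge set of a Ramanujan graph. An $n_1\times n_2$ matrix of rank $r$ has $r(n_1+n_2-r)$ degrees of freedom. For bounded aspect ratio, we prove that $1+\varepsilon$ times this number of samples suffices on \emph{every} biregular graph whose second singular value is a sufficiently small fraction of the first. In particular, degree $(2+o(1))r$ suffices on every regular bipartite Ramanujan graph, whatever its size. At this sample size the Burer--Monteiro least-squares problem has the ground truth as its only global solution, and scaled gradient descent converges to it locally at a linear rate. The same proof shows that every $d$-regular graph with nontrivial eigenvalues $o(d)$ is globally rigid in dimension $(1/2-o(1))d$, which answers a question of Krivelevich, Lew and Michaeli.
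\end{abstract}

\section{Introduction}

A matrix of low rank has far fewer parameters than entries, so a small part of it may determine the rest. This principle is used in collaborative filtering, computer vision and sensor localization \cite{CR,SC}. Most of the theory assumes that the observed positions are random. We consider positions that are fixed in advance.

\subsection{Matrix Completion}

Let $M^*\in\R^{n_1\times n_2}$ have rank $r$ and let $\Omega\subset[n_1]\times[n_2]$. Let $\cP_\Omega$ keep the entries in $\Omega$ and set the others to zero. The task is to find $M^*$ from $\cP_\Omega(M^*)$. Whatever method is used, convex or not, one first needs the system
\begin{equation}\label{eq:problem}
\cP_\Omega(M)=\cP_\Omega(M^*),\qquad \operatorname{rank}M\le r,
\end{equation}
to have only one solution. The rank-$r$ matrices form a manifold of dimension $r(n_1+n_2-r)$. Hence, for a generic $M^*$, uniqueness requires the \emph{counting bound}
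\begin{equation}\label{eq:count}
|\Omega|\ge r(n_1+n_2-r).
\end{equation}

The usual deterministic choice of $\Omega$ is the edge set of a Ramanujan graph. For $n\times n$ matrices under two incoherence conditions, nuclear norm minimization then succeeds with $\mathcal O(nr^2)$ samples \cite{BJ,BV}. Xu, Li and Lin \cite{XLL}, whose paper is our starting point, prove that projected gradient descent and its scaled variant succeed with $\mathcal O(nr^3)$ samples when the condition number is bounded. These bounds have the right order in $n$, but not the order of \eqref{eq:count} in $r$. They leave open how many samples a Ramanujan graph really needs.

\subsection{Our Contributions}

We show that, for generic matrices, a spectral gap alone is enough to reach the counting bound asymptotically.

Theorem \ref{thm:main} states that \eqref{eq:problem} has a unique solution whenever \eqref{eq:count} holds with a relative margin $\varepsilon$ and $\Omega$ is a good enough expander. The required expansion depends only on $\varepsilon$ and the aspect ratio. There is no logarithmic factor and no assumption on girth or density. For a $d$-regular bipartite Ramanujan graph with $n$ vertices on each side, the largest identifiable rank is therefore
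\begin{equation}\label{eq:rmax}
(1+o(1))\,\frac{d}{1+\sqrt{1-d/n}}\qquad\text{as } d\to\infty,\text{ uniformly in } n.
\end{equation}
For $d=o(n)$ this means $(2+o(1))nr$ samples.

Theorem \ref{thm:sym} is the symmetric version. It implies that edge counting is the only asymptotic obstruction to the rigidity, and even the global rigidity, of spectral expanders (Corollary \ref{cor:rigid}). The question for rigidity was raised in \cite{KLM}.

Corollary \ref{cor:gd} shows that the scaled gradient iteration of \cite{TMC,XLL} converges locally at this sample size, at a linear rate that does not depend on the singular values.

Our results concern identifiability and local convergence. Unlike \cite{BJ,BV,XLL}, they do not provide a polynomial-time algorithm that starts from the data alone.

\subsection{Related Work}

Under uniform random sampling, the optimal sample size for $\mu$-incoherent matrices has order $\mu nr\log n$, and nonconvex methods attain it; see \cite{Har} and the references there. Sampling along expanders was studied in \cite{HSS,BJ,BV,XLL}. Those analyses compare a sum over $\Omega$ with a sum over all entries, uniformly over a class of matrices. This comparison needs $\sigma_2/\sigma_1\lesssim1/r$ for the sampling graph, and hence degree of order $r^2$ when the graph is sparse. We only need $\sigma_2/\sigma_1$ to be a small constant.

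Generic completability was related to rigidity theory in \cite{SC} and developed in \cite{KTT}. The experiments of \cite{KTT} on random regular patterns show a transition at the counting bound. Sufficient combinatorial conditions are given in \cite{PBN}. Conditions in terms of vertex connectivity are proved in \cite{Vil} for rigidity and in \cite{GJJV} for completion, and they require degree at least quadratic in the rank.

For binomial random graphs, the rigidity threshold in fixed dimension was found in \cite{LNPR}. Peled and Peleg \cite{PP} showed that the counting bound is asymptotically attained when the average degree lies between $\omega(\log n)$ and $o(\sqrt n)$. For expanders and pseudorandom graphs, Krivelevich, Lew and Michaeli \cite{KLM} reach a dimension that is a constant multiple of the degree. They ask whether $d$-regular graphs with nontrivial eigenvalues $o(d)$ are always $(1/2-o(1))d$-rigid.

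Our proof borrows several ideas. Lemma \ref{lem:tangent} is the tangency principle of Connelly \cite{Con}. Lemma \ref{lem:glue} is known from scene analysis \cite{Whi} and subspace identification \cite{PBN2}, and we include a short proof. The dense case of Lemma \ref{lem:count} is the counting lemma for quasirandom graphs \cite{CGW}. The arguments of \cite{LNPR,PP} use that a new edge of a random graph is a uniformly random pair, and the proof of Proposition \ref{prop:rank} supplies a substitute for this on a fixed graph. Proposition \ref{prop:stat} is modelled on the stationarity argument for secant varieties \cite{Ad,BC}. The difference is that we apply it at a single vertex, so that the loss in rank is a small fraction of the degree and does not depend on $n$.

\subsection{Notations and Organization}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_k$ for the $k$-th singular value. The all-ones matrix is $E$, and $\delta_j$ is the $j$-th coordinate vector. The rows of matrices $Z,W$ are $z_i,w_i$, viewed as column vectors. The neighborhood of a vertex $i$ is $N(i)$. We use the convention $0^0=1$.

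Section \ref{sec:pre} gives the assumptions and Section \ref{sec:main} states the results. Section \ref{sec:proof} proves the two theorems. The corollaries are proved in the Appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Ramanujan Graphs and Expanders}

Let $G\in\{0,1\}^{n_1\times n_2}$ be the indicator matrix of $\Omega$.

\begin{definition}
Let $0<p\le1$. We call $G$ a \emph{$\theta$-expander of rate $p$} if the following hold.
\begin{itemize}
\item $\mathscr G_1$: all row sums lie within $(1\pm\theta)pn_2$, and all column sums within $(1\pm\theta)pn_1$.
\item $\mathscr G_2$: $\|G-pE\|\le\theta\,p\sqrt{n_1n_2}$.
\end{itemize}
\end{definition}

A $(d_1,d_2)$-biregular graph satisfies these conditions with $p=d_1/n_2$ and $\theta=\sigma_2(G)/\sqrt{d_1d_2}$. It is \emph{Ramanujan} if $\sigma_2(G)\le\sqrt{d_1-1}+\sqrt{d_2-1}$, and then one may take $\theta=2/\sqrt{\min(d_1,d_2)}$.

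\subsection{Genericity Condition}

A real matrix is \emph{generic} if its entries are algebraically independent over $\mathbb Q$. We call $M^*=XY^\top$ a \emph{generic rank-$r$ matrix} if the stacked factor $\binom XY\in\R^{(n_1+n_2)\times r}$ is generic. This holds almost surely when the factors have a joint density, as in the Gaussian experiments of \cite{XLL}. Some matrices must be excluded, because no fixed set of $o(n^2)$ entries determines all incoherent matrices of rank two \cite{BJ,Har}.

\begin{remark}
In \cite{BJ,XLL} they are excluded by a second incoherence condition. For an orthonormal basis $U$ of the column space, it asks that $\|p^{-1}\sum_{i\in S}u_iu_i^\top-I\|\le\delta$ for \emph{all} sets $S$ of $pn_1$ rows. As stated, this rules out sparse sampling when $r\ge2$. Indeed, project the rows to two coordinates and order them by angle modulo $\pi$. Some $pn_1$ consecutive rows lie in an arc of length at most $\pi p$. Testing the bisector of this arc and its perpendicular gives $\tan^2(\pi p/2)\ge(1-\delta)/(1+\delta)$. For $\delta\le1/64$, as in \cite{XLL}, this forces $p>0.49$.
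\end{remark}

\section{Problem Setup and Main Results}\label{sec:main}

\subsection{Exact Recovery via Matrix Decomposition}

Consider the least-squares model
\begin{equation}\label{eq:ls}
\min_{X\in\R^{n_1\times r},\,Y\in\R^{n_2\times r}}\ \frac1{2p}\,\|\cP_\Omega(XY^\top-M^*)\|_F^2 .
\end{equation}
Its global minimizers are the factorizations of the solutions of \eqref{eq:problem}.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ and $K\ge1$ there is $\theta>0$ with the following property. Let $1\le r\le n_2\le n_1\le Kn_2$, let $G$ be a $\theta$-expander of rate $p$, and suppose that
\begin{equation}\label{eq:margin}
r(n_1+n_2-r)\le(1-\varepsilon)\,p\,n_1n_2 .
\end{equation}
Then every generic rank-$r$ matrix $M^*$ is the only solution of \eqref{eq:problem}. Equivalently, every global minimizer of \eqref{eq:ls} satisfies $XY^\top=M^*$.
\end{theorem}

\begin{remark}
For $n_1=n_2=n$ and $d=pn$, the number $r_*=d/(1+\sqrt{1-d/n})$ solves $r_*(2n-r_*)=nd$. Every $r\le(1-\sqrt\varepsilon)r_*$ satisfies \eqref{eq:margin}. Together with \eqref{eq:count}, this gives \eqref{eq:rmax}. Our proof passes to limits and gives no explicit value of $\theta$.
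\end{remark}

\subsection{Symmetric Completion and Rigidity}

\begin{theorem}\label{thm:sym}
For every $\varepsilon\in(0,1)$ there is $\theta>0$ with the following property. Let the adjacency matrix of a simple graph $\cG$ on $n$ vertices be a $\theta$-expander of rate $p$. Let $1\le r\le n$ and $r(2n-r)\le(1-\varepsilon)pn^2$. If $Z\in\R^{n\times r}$ is generic, then no other positive semidefinite matrix of rank at most $r$ agrees with $ZZ^\top$ on the edges of $\cG$.
\end{theorem}

A graph is \emph{globally rigid} in $\R^k$ if every generic placement of its vertices in $\R^k$ is determined up to isometry by the edge lengths. This implies rigidity in $\R^k$.

\begin{corollary}\label{cor:rigid}
For every $\varepsilon\in(0,1)$ there is $\theta>0$ with the following property. Let $\cG$ be a $d$-regular graph on $n$ vertices whose eigenvalues, apart from the first, have absolute value at most $\theta d$. Then $\cG$ is globally rigid in $\R^k$ for all $1\le k\le n$ with $k(2n-k)\le(1-\varepsilon)nd$. In particular, this holds for all $1\le k\le(1-\varepsilon)d/2$.
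\end{corollary}

\subsection{Scaled Gradient Descent}

With $S_k=p^{-1}\cP_\Omega(X_kY_k^\top-M^*)$, the scaled gradient iteration for \eqref{eq:ls} is
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k-\eta S_kY_k(Y_k^\top Y_k)^{-1},\qquad
Y_{k+1}=Y_k-\eta S_k^\top X_k(X_k^\top X_k)^{-1}.
\end{equation}

\begin{corollary}\label{cor:gd}
Under the assumptions of Theorem \ref{thm:main}, let $M^*$ be any matrix with the same column and row spaces as a generic rank-$r$ matrix. Let $T$ be the tangent space to the rank-$r$ matrices at $M^*$. Let $a\le b$ be the extreme eigenvalues of $p^{-1}\cP_T\cP_\Omega$ on $T$. Then $a>0$. If $0<\eta\le1/(2b)$ and $X_0Y_0^\top$ is close enough to $M^*$, then
\[
\|X_kY_k^\top-M^*\|_F=\mathcal O\big((1-\eta a/2)^k\big).
\]
\end{corollary}

\begin{remark}
The numbers $a$ and $b$ depend only on $\Omega$ and the two subspaces, so the rate does not involve the condition number. We do not bound $a$ or the size of the neighborhood from below.
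\end{remark}

\section{Uniqueness Analysis}\label{sec:proof}

We prove both theorems together. In the \emph{bipartite case}, $\cG$ is the graph with edge set $\Omega$, and its two \emph{sides} are the rows and the columns. In the \emph{symmetric case}, $n_1=n_2$ and both sides mean the whole vertex set. In either case $V$ and $\cE$ are the vertex and edge sets, and
\[
n=n_2,\qquad d=pn .
\]
A \emph{pair} is an element $(i,j)\in[n_1]\times[n_2]$, with $i\ne j$ in the symmetric case. We also regard a pair as a possible edge. A sequence of graphs, each with a rate $p$, is \emph{admissible} if
\[
d\to\infty,\qquad n\le n_1=\mathcal O(n),\qquad \text{all degrees are }\mathcal O(d),\qquad\|G-pE\|=o(d).
\]

\subsection{Proof Sketch}

A configuration is a matrix $Z\in\R^{V\times s}$. In the bipartite case we write $Z=\binom XY$. The observed entries are $m(Z)=(\la z_i,z_j\ra)_{ij\in\cE}$, and the derivative of $m$ at $Z$ is
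\[
\cA_Z(W)=\big(\la w_i,z_j\ra+\la z_i,w_j\ra\big)_{ij\in\cE}.
\]
The space $\im\cA_Z$ is spanned by the vectors $(f_ig_j+g_if_j)_{ij\in\cE}$, where $f\in\R^V$ and $g$ is in the column space of $Z$. Thus it depends only on that column space, and it increases with it.

Let $\rk_s(\cG)$ be the rank of $\cA_Z$ for generic $Z$, where $s\le n$. The kernel contains the \emph{trivial} directions. These are $\binom{XC}{-YC^\top}$ with $C\in\R^{s\times s}$ in the bipartite case, and $ZC$ with $C$ skew-symmetric in the symmetric case. Hence $\rk_s(\cG)\le D_s$, where respectively
\[
D_s=s|V|-s^2\qquad\text{or}\qquad D_s=s|V|-s(s-1)/2 .
\]
The first step shows that this bound is nearly attained.

\begin{proposition}[Almost Full Rank]\label{prop:rank}
Fix $\gamma\in(0,1)$. Along an admissible sequence, let $1\le s\le n$ satisfy $s(n_1+n_2-s)\le(1-\gamma)pn_1n_2$. Then $\rk_s(\cG)\ge D_s-o(nd)$.
\end{proposition}

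An error of $o(nd)$ still allows a huge family of completions. To remove it, we look at one vertex at a time. Identify $\R^{N(i)}$ with the vectors in $\R^{\cE}$ supported on the edges at $i$, and put
\[
L_i(Z)=\im\cA_Z\cap\R^{N(i)} .
\]
Taking $W$ supported on row $i$ shows that $L_i(Z)$ contains the restrictions to $N(i)$ of the columns of $Z$. For generic $Z\in\R^{V\times s}$ we have $\dim L_i(Z)=\rk_s(\cG)-\rk_s(\cG-i)$. Define the \emph{excess}
\[
\ex_i(s)=\dim L_i(Z)-s .
\]
It is nonnegative when $s\le|N(i)|$. Appending a generic column $u$ adds $u|_{N(i)}$ to $L_i$, so
\begin{equation}\label{eq:mono}
\ex_i(s+1)\ge\ex_i(s)\qquad\text{whenever } s+\ex_i(s)<|N(i)| .
\end{equation}
The second step describes the case of equality.

\begin{proposition}[Stationary Excess]\label{prop:stat}
Suppose that $\ex_i(s+1)=\ex_i(s)$ and $s+\ex_i(s)\le|N(i)|-2$. Let $Z\in\R^{V\times s}$ be generic. Then there is a set $C_i\subset N(i)$ with $|C_i|\le\ex_i(s)$ and the following property. For every $f\in L_i(Z)$ there is $\beta\in\R^s$ with $f_j=\la\beta,z_j\ra$ for all $j\in N(i)\setminus C_i$.
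\end{proposition}

Proposition \ref{prop:rank} will imply that most vertices have excess $o(d)$. The excess is a nondecreasing integer. Hence, in a window of ranks of length proportional to $d$, there is a rank at which it is stationary for most vertices. At that rank, Proposition \ref{prop:stat} forces any competing factorization to be a linear image of $Z$ on most of a typical neighborhood. Expansion then joins these local linear maps into one.

\subsection{Useful Lemmas}

Along an admissible sequence, the bound on $\|G-pE\|$ has two standard consequences. For sets $B_1,B_2$ on opposite sides, let $e(B_1,B_2)$ be the sum of the corresponding entries of $G$. Then
\begin{equation}\label{eq:mix}
e(B_1,B_2)=p|B_1||B_2|+o(d)\sqrt{|B_1||B_2|}.
\end{equation}
Also, applying $G-pE$ or its transpose to the indicator of a set $B$ on one side shows that
\begin{equation}\label{eq:typ}
\text{all but $o(n)$ vertices of the other side have $p|B|+o(d)$ neighbors in $B$.}
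\end{equation}

\begin{lemma}[cf.\ \cite{Con}]\label{lem:tangent}
Let $Z,Z'\in\R^{V\times s}$, with $Z$ generic and $m(Z')=m(Z)$. Then, for every vertex $i$, every column of $Z'$ restricted to $N(i)$ lies in $L_i(Z)$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the Zariski closure of $m(\mathbb C^{V\times s})$. It is irreducible, is defined over $\mathbb Q$, and has dimension $\rk_s(\cG)$. The preimage of its singular locus is a proper subvariety defined over $\mathbb Q$, so $m(Z)$ is a smooth point. The tangent space there has dimension $\rk_s(\cG)$, and it contains both $\im\cA_Z$ and $\im\cA_{Z'}$. Hence $\im\cA_{Z'}\subset\im\cA_Z$, and so $L_i(Z')\subset L_i(Z)$.
\end{proof}

\begin{lemma}[cf.\ \cite{Whi,PBN2}]\label{lem:glue}
Let $(N_i)_{i\in F}$ be subsets of a set $J$ with $|J|=|F|+s$. Suppose that $|\bigcup_{i\in F'}N_i|\ge|F'|+s$ for all nonempty $F'\subset F$. Let $Z\in\R^{J\times s}$ be generic. If $f\in\R^J$ and $\beta_i\in\R^s$ satisfy
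\begin{equation}\label{eq:glue}
f_j=\la\beta_i,z_j\ra\qquad(i\in F,\ j\in N_i),
\end{equation}
then $f=Z\beta$ for a single $\beta\in\R^s$.
\end{lemma}

\begin{proof}
The solutions with all $\beta_i$ equal to some $\beta$ and $f=Z\beta$ form a space of dimension $s$. The solution space of \eqref{eq:glue} is smallest at generic $Z$. So it suffices to find one matrix $Z_0$ for which it has dimension $s$.

Let $\Lambda\in\R^{F\times J}$ have algebraically independent entries at the positions $(i,j)$ with $j\in N_i$, and zeros elsewhere. By Hall's theorem $\Lambda$ has rank $|F|$. Let the $s$ columns of $Z_0$ be a basis of $\ker\Lambda$.

Fix $i\in F$ and $B\subset J\setminus N_i$. The set $F'=\{k:N_k\cap B=\emptyset\}$ contains $i$. Hence $|J|-|B|\ge|F'|+s$, that is, $|F\setminus F'|\ge|B|$. By Hall's theorem again, the columns of $\Lambda$ outside $N_i$ are independent. Thus no nonzero vector of $\ker\Lambda$ vanishes on $N_i$.

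Now let $(f,(\beta_i))$ solve \eqref{eq:glue} for $Z_0$. Then $(\Lambda f)_i=(\Lambda Z_0\beta_i)_i=0$ for all $i$, so $f=Z_0\beta$ for some $\beta$. Since $Z_0(\beta-\beta_i)$ vanishes on $N_i$, we get $\beta_i=\beta$.
\end{proof}

For the next two lemmas, take an admissible sequence with $p\to p_0$ and $n_1/n\to\rho$. Let $\cH$ be a fixed connected simple graph with $v$ vertices and $v-1+g$ edges. In the bipartite case, $\cH$ comes with a proper coloring into row and column vertices, which all homomorphisms must respect, and $v_1$ is the number of row vertices. In the symmetric case $\rho=1$, and powers of $\rho$ are to be ignored.

\begin{lemma}\label{lem:count}
The number of homomorphisms from $\cH$ to $\cG$ is $(\rho^{v_1}p_0^g+o(1))\,nd^{v-1}$.
\end{lemma}

\begin{proof}
The number is a sum, over vertex maps, of products with one entry of $G$ for each edge of $\cH$. Replacing every $G$ by $pE$ gives the stated main term. In the first two cases below we make this replacement one edge at a time.

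Suppose that $\cH$ is a tree. One replacement changes the sum by $x^\top(G-pE)y$, where $\|x\|_\infty\|y\|_\infty=\mathcal O(d^{v-2})$, since $G$ and $pE$ have row and column sums $\mathcal O(d)$. The change is $o(nd^{v-1})$.

Suppose that $p_0>0$. Fix the images of the $v-2$ vertices outside the edge being replaced. What remains is $x^\top(G-pE)y$, with the entries of $x$ and $y$ in $[0,1]$. The total change is $o(n^v)=o(nd^{v-1})$.

Finally, suppose that $p_0=0$ and that $\cH$ has a cycle of length $\ell\ge3$. We have $\sigma_1(G)=\mathcal O(d)$, $\sigma_2(G)=o(d)$ and $\|G\|_F^2=\mathcal O(nd)$. So the cycle has at most
\[
\sum_k\sigma_k(G)^\ell=\mathcal O(d^\ell)+o(d^{\ell-2})\,nd=o(nd^{\ell-1})
\]
homomorphisms. Each extends to $\cH$ in $\mathcal O(d^{v-\ell})$ ways.
\end{proof}

Now distinguish an oriented edge of $\cH$, called the root. In the bipartite case it goes from a row to a column. For a pair $e$, let $\cG+e$ be the graph with edge set $\cE\cup\{e\}$. Define
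\[
\tau_e(\cH)=d^{-(v-2)}\cdot\#\{\text{homomorphisms }\cH\to\cG+e\text{ that send the root to }e\}.
\]
A \emph{random pair} is chosen uniformly among all pairs. A \emph{random edge} is chosen uniformly among the pairs with $G_{ij}=1$.

\begin{lemma}\label{lem:root}
Both for a random edge and for a random pair $e$, we have $\tau_e(\cH)\to\rho^{v_1-1}p_0^g$ in probability.
\end{lemma}

\begin{proof}
Gluing two copies of $\cH$ along the root squares $\tau_e$ and doubles both $v_1-1$ and $g$. So convergence of the means for all $\cH$ also gives convergence of the second moments, and it suffices to treat the mean. For a random edge this is Lemma \ref{lem:count}, because $G$ has $(\rho+o(1))nd$ nonzero entries.

For a random pair, let $\cH^-$ be $\cH$ without the root edge. If a homomorphism sends another edge onto $e$, it sends a non-root vertex to an endpoint of $e$. There are $\mathcal O(d^{v-3})$ such maps. So we may count homomorphisms $\cH^-\to\cG$ instead. In the symmetric case, those that send both ends of the root to one vertex number $\mathcal O(nd^{v-2})$, which is negligible. The mean is therefore
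\[
\frac{\#\{\text{homomorphisms }\cH^-\to\cG\}}{n_1n\,d^{v-2}}+o(1).
\]
If $\cH^-$ is connected, Lemma \ref{lem:count} gives the numerator as $(\rho^{v_1}p_0^{g-1}+o(1))nd^{v-1}$. If it has two components, the numerator is $(\rho^{v_1}p_0^g+o(1))n^2d^{v-2}$. Both give the stated limit.
\end{proof}

\subsection{Proof of Almost Full Rank}

The idea is as follows. There are more edges than $D_s$, so a positive fraction of the rows of $\cA_Z$ are redundant. We show that a regularized measure of redundancy takes nearly the same value on almost all edges and on almost all pairs. Hence almost every pair is nearly redundant, and this leaves little room for a kernel.

\begin{proof}[Proof of Proposition \ref{prop:rank}]
The hypothesis gives $s\le(1-\gamma)d$. Passing to a subsequence, assume that $p\to p_0$, $n_1/n\to\rho$ and $s/d\to\alpha$. Let $Z$ have independent standard Gaussian entries, so that it is almost surely generic. For a pair $e=(i,j)$, define $a_e\in\R^{V\times s}$ by
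\[
\la a_e,W\ra=d^{-1/2}\big(\la w_i,z_j\ra+\la z_i,w_j\ra\big).
\]
Let $A$ be the matrix whose rows are the $a_f$, one for each edge $f$ of $\cG+e$, and let $\Gamma=AA^\top$. Fix $t>0$ and put $\varphi_e=t\,[(tI+\Gamma)^{-1}]_{ee}\in(0,1]$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\frac1{\varphi_e}=1+\Big\la a_e,\Big(tI+\sum_{f\in\cE\setminus\{e\}}a_f\otimes a_f\Big)^{-1}a_e\Big\ra\ \ge\ \frac{\|\Pi a_e\|_F^2}{t}.
\end{equation}
Here $\Pi$ is the orthogonal projection onto $\ker\cA_Z$, taken for the graph $\cG$.

\medskip\noindent\emph{Step 1: $\varphi_e$ concentrates.}
On any simple graph, Cauchy--Schwarz gives $\|\cA_W\|\le\sqrt2\,\|W\|_F$. Let $R=(tI+\Gamma)^{-1}$. The derivative of $\varphi_e$ with respect to $Z$ in the direction $W$ is
\[
-2t\,d^{-1/2}\,\la R\delta_e,\ \cA_WA^\top R\delta_e\ra ,
\]
where $\cA_W$ is taken for $\cG+e$. Since $\|tR\|\le1$ and $\|A^\top R\|\le1/(2\sqrt t)$, the function $\varphi_e$ is $\sqrt{2/(td)}$-Lipschitz. By the Gaussian Poincar\'e inequality, its variance is at most $2/(td)\to0$.

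\medskip\noindent\emph{Step 2: edges and pairs have the same limit.}
Let $\nu_e$ be the expectation over $Z$ of the spectral measure of $\Gamma$ at $\delta_e$. It is a probability measure on $[0,\infty)$. Its $k$-th moment is $\Ex_Z(\Gamma^k)_{ee}$, and $\Ex_Z\varphi_e=\int\frac{t}{t+x}\,d\nu_e(x)$.

Expand $(\Gamma^k)_{ee}$ as a sum over walks $e=e_0,e_1,\dots,e_k=e$ on the edges of $\cG+e$. Step $l$ keeps one endpoint of $e_{l-1}$ and replaces the other endpoint $x_l$ by a neighbor $y_l$ of the kept one, where $y_l=x_l$ is allowed. The weight of the walk is $d^{-k}\prod_l\la z_{x_l},z_{y_l}\ra$. By Wick's formula,
\[
\Ex_Z\prod_{l=1}^k\la z_{x_l},z_{y_l}\ra=\sum_\pi s^{c(\pi)}\,\mathbf 1\{\text{symbols matched by $\pi$ are equal vertices}\}.
\]
Here $\pi$ runs over the perfect matchings of the $2k$ symbols $x_l,y_l$, and $c(\pi)$ is the number of cycles that $\pi$ forms with the matching $\{x_ly_l\}$.

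A \emph{pattern} consists of the choice of the kept endpoint at each step, one of the two ways to identify $e_k$ with $e_0$, and a matching $\pi$. There are $2^{k+1}(2k-1)!!$ patterns. The first choice defines a tree on $k+2$ formal vertices, namely the two ends of $e_0$ and $y_1,\dots,y_k$. The other two choices identify some of these vertices. After merging parallel edges we obtain a connected graph $\cH$ rooted at $e_0$. Discard the pattern if $\cH$ has a loop or, in the bipartite case, an odd cycle, since it then contributes nothing. Writing $h=|V(\cH)|-2$ and $c=c(\pi)$, we get
\begin{equation}\label{eq:wick}
\Ex_Z(\Gamma^k)_{ee}=\sum_{\text{patterns}}(s/d)^c\,d^{\,c+h-k}\,\tau_e(\cH).
\end{equation}

Every loopless pattern has $c+h\le k$. To see this, apply \eqref{eq:wick} to the complete graph on $N$ vertices, with $s=d=N\to\infty$. There $\|\Gamma\|\le2\|Z\|^2/N$, so the left side stays bounded. All terms on the right are nonnegative and $\tau_e(\cH)\to1$, so no exponent $c+h-k$ is positive.

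By Lemma \ref{lem:root}, the $k$-th moment of $\nu_e$ thus converges in probability to
\[
m_k=\sum_{\text{patterns with }c+h=k}\alpha^c\rho^{v_1-1}p_0^g\ \le\ 2^{k+1}(2k-1)!!\,\rho^k ,
\]
both for a random edge and for a random pair. As $m_k\le C^kk!$, these moments determine a unique probability measure $\nu$. The method of moments and Step 1 now give
\begin{equation}\label{eq:phi}
\varphi_e\to\varphi_*:=\int\frac t{t+x}\,d\nu(x)\quad\text{in probability over $(e,Z)$},
\end{equation}
with the same constant $\varphi_*$ for both laws of $e$.

\medskip\noindent\emph{Step 3: the kernel is small.}
When $e$ is an edge, $\Gamma$ is the Gram matrix of $\cG$ itself. Therefore
\[
\sum_{e\in\cE}\varphi_e=\tr\big(t(tI+\Gamma)^{-1}\big)\ge\dim\ker\Gamma\ge|\cE|-D_s\ge(\gamma-o(1))|\cE| .
\]
Hence $\varphi_*\ge\gamma$, for every $t>0$. Now let $e$ be a random pair. By \eqref{eq:schur} and \eqref{eq:phi}, $\|\Pi a_e\|_F^2\le2t/\gamma$ with probability tending to one. Moreover $\|\Pi a_e\|_F^2\le\|a_e\|_F^2$, which has a bounded second moment. Since $t$ is arbitrary, we conclude that
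\begin{equation}\label{eq:small}
\Ex_Z\sum_{\text{pairs }e}\|\Pi a_e\|_F^2=o(n^2).
\end{equation}

Let $\mathcal N$ be the space of those $W\in\ker\cA_Z$ that are orthogonal to the trivial directions and satisfy $\la w_i,z_i\ra=0$ for all $i$. Then $\dim\mathcal N\ge D_s-\rk_s(\cG)-|V|$. Take $W\in\mathcal N$. In the bipartite case, write $W=\binom{W_1}{W_2}$. Orthogonality means $X^\top W_1=W_2^\top Y$, so
\[
d\sum_e\la a_e,W\ra^2=\|W_1Y^\top+XW_2^\top\|_F^2=\|W_1Y^\top\|_F^2+\|XW_2^\top\|_F^2+2\|X^\top W_1\|_F^2 .
\]
In the symmetric case, orthogonality means that $Z^\top W$ is symmetric, so
\[
d\sum_e\la a_e,W\ra^2=\|WZ^\top+ZW^\top\|_F^2=2\|WZ^\top\|_F^2+2\|Z^\top W\|_F^2 .
\]
The smallest singular value of an $N\times s$ standard Gaussian matrix is at least $\sqrt N-\sqrt s-x$ with probability at least $1-e^{-x^2/2}$ \cite{DS}. As $s\le(1-\gamma)n$, there is $c_\gamma>0$ such that, with probability tending to one, the sums above are at least $c_\gamma n\|W\|_F^2$ for all $W\in\mathcal N$. On this event, summing over an orthonormal basis of $\mathcal N$ gives
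\[
\sum_e\|\Pi a_e\|_F^2\ge\frac{c_\gamma n}{d}\big(D_s-\rk_s(\cG)-|V|\big).
\]
The right side is deterministic and $|V|=o(nd)$. Comparing with \eqref{eq:small} finishes the proof.
\end{proof}

\subsection{Stationary Excess Forces Linearity}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Write $L=L_i(Z)$, and let $\bar u$ be the class of $u|_{N(i)}$ in $\R^{N(i)}/L$. This quotient has dimension at least two.

For $\tilde Z$ near $Z$, the ranks of $\cA_{\tilde Z}$ on $\cG$ and on $\cG-i$ are constant. The space $L_i(\tilde Z)$ is the image, under the first of these maps, of the kernel of the second. So it has constant dimension, and the orthogonal projection $P(\tilde Z)$ onto it is smooth in $\tilde Z$. Fix $f\in L$ and define the linear map
\[
\Phi:\R^{V\times s}\to\R^{N(i)}/L,\qquad\Phi(W)=\tfrac{d}{dt}\big|_{t=0}P(Z+tW)f\ \bmod L .
\]
Suppose that $f(t)\in L_i(Z+tW)$ is a smooth curve with $f(0)=f$. Differentiating the identity $f(t)=P(Z+tW)f(t)$ gives
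\begin{equation}\label{eq:curve}
f'(0)\equiv\Phi(W)\pmod L .
\end{equation}
We evaluate $\Phi$ in two ways.

\medskip\noindent\emph{Moving one column.}
Let $u\in\R^V$ be such that $[Z\ u]$ is generic. Such $u$ are dense. We have $\bar u\ne0$, so stationarity gives $L_i([Z\ u])=L+\R\,u|_{N(i)}$. For $k\in[s]$, the column space of $Z+tu\delta_k^\top$ lies in that of $[Z\ u]$. Hence $L_i(Z+tu\delta_k^\top)\subset L+\R\,u|_{N(i)}$ for all $t$, and therefore
\[
\Phi(u\delta_k^\top)\in\R\,\bar u .
\]
By continuity this holds whenever $\bar u\ne0$. If $\bar u$ and $\bar u'$ are independent, then considering $u+u'$ shows that their two scalars agree. As the quotient has dimension at least two, the scalar is a constant $\beta_k$. By linearity,
\begin{equation}\label{eq:beta}
\Phi(W)=\overline{W\beta}\qquad\text{for all }W\in\R^{V\times s}.
\end{equation}

\medskip\noindent\emph{Scaling one row.}
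Let $j\in N(i)$ and $W=\delta_jz_j^\top$. Passing from $Z$ to $Z+tW$ multiplies row $j$ by $1+t$. On $\im\cA_Z$, this multiplies the coordinates of the edges at $j$ by $1+t$. Among the edges at $i$, only $ij$ is affected. So $f+tf_j\delta_j\in L_i(Z+tW)$. By \eqref{eq:curve} and \eqref{eq:beta},
\[
\big(f_j-\la\beta,z_j\ra\big)\,\delta_j\in L .
\]
Thus $f_j=\la\beta,z_j\ra$ for all $j$ outside $C_i:=\{j\in N(i):\delta_j\in L\}$.

Finally, $L$ contains $\R^{C_i}$ and the restricted columns of $Z$. By genericity these span a space of dimension $\min(|N(i)|,\,s+|C_i|)$. Since $\dim L=s+\ex_i(s)<|N(i)|$, we get $|C_i|\le\ex_i(s)$.
\end{proof}

\subsection{Proof of the Main Theorems}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:sym}]
Fix $\varepsilon$ and $K$, with $K=1$ in the symmetric case. Suppose that there is a sequence of counterexamples with $\theta\to0$.

If $d$ were bounded along a subsequence, then $\|G-pE\|\to0$ there. Since $G$ is a nonzero $0/1$ matrix, eventually $G=E$. This is not a counterexample in the bipartite case, and it is impossible in the symmetric case. So $d\to\infty$, the sequence is admissible, and all degrees are at least $(1-o(1))d$. The statements below hold far enough along the sequence. Put
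\[
\xi=\frac{\varepsilon}{100},\qquad q=\frac{\varepsilon\xi}{100K},\qquad r_1=r+\lfloor\varepsilon d/4\rfloor .
\]
By \eqref{eq:margin} we have $r\le(1-\varepsilon)d$, and
\begin{equation}\label{eq:r1}
r_1\le(1-75\xi)d,\qquad r_1(n_1+n_2-r_1)\le(1-\varepsilon/2)\,pn_1n_2 .
\end{equation}

\medskip\noindent\emph{Step 1: most vertices have small excess.}
Let $Q$ consist of the $\lfloor qn\rfloor$ vertices of each side with the largest values of $\ex_i(r_1)$. The graphs $\cG-Q$ form an admissible sequence with the same rates $p$. By \eqref{eq:r1} and $q\le\varepsilon/8$, Proposition \ref{prop:rank} applies to them with $s=r_1$ and $\gamma=\varepsilon/4$. Deleting $Q$ lowers $D_{r_1}$ by $r_1|Q|$, so
\[
\rk_{r_1}(\cG)-\rk_{r_1}(\cG-Q)\le r_1|Q|+o(nd).
\]
For generic $Z\in\R^{V\times r_1}$, the left side is the dimension of the space of vectors in $\im\cA_Z$ supported on edges that meet $Q$. This space contains the subspaces $L_i(Z)\cap\R^{N(i)\setminus Q}$ for $i\in Q$. They have disjoint supports, and their dimensions are at least $r_1+\ex_i(r_1)-|N(i)\cap Q|$. With \eqref{eq:mix} we obtain
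\[
\sum_{i\in Q}\ex_i(r_1)\le\sum_{i\in Q}|N(i)\cap Q|+o(nd)\le(q+o(1))\,d\,|Q| .
\]
Excesses are nonnegative, and each side contains at least half of $Q$. By the choice of $Q$,
\begin{equation}\label{eq:ex}
\ex_i(r_1)\le3qd\qquad\text{for all }i\notin Q .
\end{equation}

\medskip\noindent\emph{Step 2: choice of the rank.}
Let $i\notin Q$. For every $s\le r_1$ we have $s+\ex_i(s)\le r_1+3qd\le|N(i)|-2$. By \eqref{eq:mono} and \eqref{eq:ex}, at most $3qd$ values $s<r_1$ have $\ex_i(s+1)\ne\ex_i(s)$. Averaging over $s\in\{r,\dots,r_1-1\}$ gives a value $s$ at which this happens for at most
\[
\frac{3qd\,|V|}{\lfloor\varepsilon d/4\rfloor}\le\frac{26qKn}{\varepsilon}
\]
vertices outside $Q$. Fix this $s$. Call a vertex \emph{good} if it lies outside $Q$ and has $\ex_i(s+1)=\ex_i(s)$. At most $\xi n/2$ vertices are not good.

It is enough to prove uniqueness at rank $s$. Indeed, a counterexample at rank $r$ gives one at rank $s$ when the same $s-r$ generic columns are appended to both configurations. So let $Z\in\R^{V\times s}$ be generic, and let $Z'\in\R^{V\times s}$ satisfy $m(Z')=m(Z)$. By Lemma \ref{lem:tangent} and Proposition \ref{prop:stat}, every good vertex $i$ has a set $C_i$ of size at most $3qd\le\xi d$ and a matrix $T_i\in\R^{s\times s}$ such that
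\begin{equation}\label{eq:local}
z'_j=T_iz_j\qquad\text{for all }j\in N(i)\setminus C_i .
\end{equation}

\medskip\noindent\emph{Step 3: one linear map on a large set.}
Choose a side and any set $J_0$ of $\lfloor(1-\xi)n\rfloor$ vertices in it. For a good vertex $i$ of the other side, put $N_i=(N(i)\setminus C_i)\cap J_0$. Let $I$ be the set of those $i$ with $|N_i|\ge(1-3\xi)d$. By \eqref{eq:typ},
\[
|I|\ge n-\xi n/2-o(n)\ge|J_0| .
\]
Hence there is an inclusion-minimal nonempty set $F\subset I$ for which $J=\bigcup_{i\in F}N_i$ satisfies $|J|\le|F|+s$. By \eqref{eq:r1}, $|F|\ge(1-3\xi)d-s\ge72\xi d\ge2$.

By minimality, every nonempty proper subset $F'\subset F$ covers at least $|F'|+s+1$ points. Removing one element of $F$ then shows that $|J|=|F|+s$. So Lemma \ref{lem:glue} applies to each column of $Z'$, and by \eqref{eq:local} there is one matrix $T$ with $z_j'=Tz_j$ for all $j\in J$.

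The set $J$ is large. Since $s\le d$, we have $|J|=\mathcal O(|F|)$. Then \eqref{eq:mix} gives
\[
(1-3\xi)d\,|F|\le e(F,J)\le p|F||J|+o(d)|F| ,
\]
so $|J|\ge(1-4\xi)n$.

Doing this on both sides gives sets $J_1,J_2$ and matrices $T^{(1)},T^{(2)}$. In the symmetric case we take the two sets equal and the two matrices equal.

\medskip\noindent\emph{Step 4: all vertices.}
Call a vertex \emph{attached} if it has at least $s$ neighbors in the set $J_1$ or $J_2$ of the opposite side. By \eqref{eq:typ} and \eqref{eq:r1}, all but $o(n)$ vertices are attached. In particular, $J_1$ contains at least $s$ attached vertices.

Let $\Delta=(T^{(1)})^\top T^{(2)}-I$. For every edge with $i\in J_1$ and $j\in J_2$ we have $z_i^\top\Delta z_j=0$. Any $s$ rows of $Z$ are linearly independent. So $z_i^\top\Delta=0$ for each attached $i\in J_1$, and then $\Delta=0$.

Multiply the vectors $z'_i$ of the two sides by $(T^{(1)})^{-1}$ and $(T^{(2)})^{-1}$ respectively. In the symmetric case this is a single orthogonal map. Since $\Delta=0$, the matrix represented by $Z'$ does not change. So we may assume that $z'_j=z_j$ on $J_1\cup J_2$.

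Let $B_1,B_2$ be the sets of vertices of the two sides with $z_i'\ne z_i$. Let $i$ be such a vertex. Every neighbor $j$ with $z'_j=z_j$ satisfies $\la z'_i-z_i,z_j\ra=0$, so there are fewer than $s$ such neighbors. This has two consequences. First, $i$ is not attached, so $b:=\max(|B_1|,|B_2|)=o(n)$. Second, $i$ has at least $(1-o(1))d-s\ge\varepsilon d/2$ neighbors in the opposite set. By \eqref{eq:mix},
\[
\frac{\varepsilon d}{2}\,b\le e(B_1,B_2)\le pb^2+o(d)\,b=o(d)\,b .
\]
Thus $b=0$ and $Z'=Z$. The two configurations represent the same matrix, which contradicts the choice of the sequence.
\end{proof}

\section*{Appendices}

\subsection*{A. Global Rigidity of Expanders}

The \emph{cone} over $\cG$ is obtained by adding a vertex adjacent to all others. We use the theorem of Connelly and Whiteley \cite{CW} that $\cG$ is globally rigid in $\R^k$ if and only if its cone is globally rigid in $\R^{k+1}$.

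\begin{proof}[Proof of Corollary \ref{cor:rigid}]
The adjacency matrix is a $\theta$-expander of rate $p=d/n$. It contains both zeros and ones, so $\theta d\ge\max(p,1-p)\ge1/2$. For small $\theta$ we therefore have $d\ge4/\varepsilon$. Then $r=k+1\le n$ satisfies
\[
r(2n-r)\le k(2n-k)+2n\le(1-\varepsilon/2)\,nd ,
\]
and Theorem \ref{thm:sym} applies with $\varepsilon/2$.

Take a generic placement of the cone in $\R^r$ and a second placement with the same edge lengths. Translate both so that the added vertex is at the origin. The other vertices give configurations $Z$ and $Z'$, and $Z$ is still generic. The edge lengths determine all the norms $\|z_i\|$, and hence the inner products $\la z_i,z_j\ra$ on the edges of $\cG$. By Theorem \ref{thm:sym}, $Z'Z'^\top=ZZ^\top$, so the placements are congruent. Thus the cone is globally rigid in $\R^{k+1}$.
\end{proof}

\subsection*{B. Local Convergence of Scaled Gradient Descent}

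\begin{proof}[Proof of Corollary \ref{cor:gd}]
The space $T$ depends only on the column and row spaces, so it is also the tangent space at a generic matrix $XY^\top$. Let $Z=\binom XY$. By Theorem \ref{thm:main}, the fiber of $m$ through $Z$ consists of the factorizations of $XY^\top$, and it has dimension $r^2$. The rank of $m$ is constant near $Z$, so $\operatorname{rank}\cA_Z=r(n_1+n_2)-r^2=\dim T$. Since $\im\cA_Z=\cP_\Omega(T)$, the map $\cP_\Omega$ is injective on $T$. This proves $a>0$.

Let $M_k=X_kY_k^\top$, and let $M_k^\dagger$ be its pseudoinverse. As long as $M_k$ has rank $r$, the iteration \eqref{eq:sgd} reads
\[
M_{k+1}=M_k-\eta\,\big(M_kM_k^\dagger S_k+S_kM_k^\dagger M_k\big)+\eta^2S_kM_k^\dagger S_k .
\]
Near $M^*$ this is a smooth map of the manifold of rank-$r$ matrices, and it fixes $M^*$. Its derivative on $T$ is $I-\eta\,\mathcal W\mathcal B$, where $\mathcal B=p^{-1}\cP_T\cP_\Omega$ and $\mathcal W(H)=P_1H+HP_2$. Here $P_1$ and $P_2$ are the orthogonal projections onto the column and row spaces of $M^*$.

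The operator $\mathcal W$ vanishes on $T^\perp$. On $T$ it is self-adjoint with eigenvalues in $\{1,2\}$. So $\mathcal W\mathcal B$ is similar to $\mathcal W^{1/2}\mathcal B\,\mathcal W^{1/2}$, whose spectrum lies in $[a,2b]$. For $\eta\le1/(2b)$, the derivative therefore has spectral radius at most $1-\eta a$. In a suitable norm on a small enough coordinate neighborhood of $M^*$, the map contracts by the factor $1-\eta a/2$, which gives the claim.
\end{proof}

\end{document}
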